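# How far must a repair reach? The optimal radius for maintaining modularity in dynamic scale-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract** An adaptive community detection algorithm has *repair radius* $r$ if, after each change, it reassigns only nodes within distance $r$ of the changed edges. We ask how much modularity this restriction costs over an arbitrarily long history. We consider randomized algorithms with unrestricted computation, sequences of changes that are fixed in advance, and the expected additive loss at the worst time. Suppose that the number of edges stays within a factor $1\pm\eta$ of its initial value, where $\eta\le1/2$. We prove that on large scale-free networks with a fixed exponent $\gamma>2$, the least possible loss is
$$\Theta\!\left(\frac{2^{\log^* r}}{r}+\eta\right).$$
The upper bound holds for all networks, and depends neither on their size nor on the number of changes. In particular, when the number of edges is fixed, radius $\Theta(\epsilon^{-1}2^{\log^*(1/\epsilon)})$ is necessary and sufficient for a $(1-\epsilon)$-approximation on large scale-free networks.

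**Keywords** Adaptive approximation algorithm · Community structure · Modularity · Locality

## 1 Introduction

When a few edges of a large network change, one would like to revise its communities near those edges and leave the others alone. Many adaptive methods work in this way. The danger is that modularity is a global objective, so the errors of successive local repairs may add up.

Dinh et al. (2013) singled out this danger as the main obstacle to a performance guarantee. They answered it with A³CS, in which low-degree nodes follow a neighbor and a repair extends two hops from the change. Their approximation factor on scale-free networks with exponent $\gamma>2$ is $\zeta(\gamma)/\zeta(\gamma-1)-\epsilon$. This is about $1/2$ at $\gamma=2.48$, and it tends to zero as $\gamma\to2$. Their work suggests a question that appears not to have been asked: *how much modularity must be lost merely because repairs are local?*

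In this paper we answer the question up to a constant factor. To isolate locality, we let the algorithm see the whole network, remember the past, use randomness and compute without limit. It may not, however, move a node at distance more than $r$ from the current change. The changes do not depend on its random choices, and they keep the number of edges within a factor $1\pm\eta$ of its initial value, with $\eta\le 1/2$.

We give an algorithm, STAMP, whose expected loss is $O(2^{\log^*r}/r)+\eta$ at all times and on all such networks (Theorem 1). Thus local errors need not accumulate. On scale-free networks of fixed size with $\gamma>2$, every approximation factor below one is attainable at a constant radius, while moving a bounded number of nodes per changed edge (Corollary 1). We then prove that both terms are necessary on large scale-free networks, including the factor $2^{\log^*r}$ (Theorem 2).

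These results concern locality, not running time. STAMP calls an exact solver once per snapshot, and already the static problem is NP-hard (Brandes et al. 2008).

**Related work.** Methods that update communities around the changes include QCA (Nguyen et al. 2011), DynaMo (Zhuang et al. 2017), the screening method of Zarayeneh and Kalyanaraman (2019), and recent versions of Leiden (Bokov et al. 2025; Lin et al. 2026). We know of no guarantee of near-optimal modularity for these methods.

Our restriction is a batch version of the dynamic-LOCAL model with insertions and deletions of Akbari et al. (2023), who study locally checkable labelings. The standard local route to a $(1-\epsilon)$-approximation is to solve each cluster of a low-diameter decomposition exactly (Miller et al. 2013; Bodlaender et al. 2016). It uses radius of order $\epsilon^{-1}\log n$. Distributed algorithms need this radius for problems such as maximum cut (Chang and Li 2023). Theorem 1 uses memory to remove the dependence on $n$ for modularity.

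The function $2^{\log^*N}$ is known from differential privacy. Cohen et al. (2023), building on Beimel et al. (2013) and Bun et al. (2015), showed that it is the error of private quasi-concave optimization over $N$ points, up to lower-order factors. Lemmas 2 and 4 adapt the upper- and lower-bound recursions of that line of work. The other borrowed ideas are these:

- Interlacing sequences, and their use with a martingale-type decomposition, come from Kalton (2007).
- Our pruning of markers resembles that of sliding-window histograms (Datar et al. 2002).
- Our gadgets are in the style of multiterminal cut reductions (Dahlhaus et al. 1994), with edges subdivided as in the lower bounds presented by Chang and Li (2023).
- The term $\eta$ reflects the resolution limit (Fortunato and Barthélemy 2007).

The main new steps are the reduction of an unbounded history to $O(r^2)$ ranks, and the proof that every local repair rule for modularity must solve the resulting selection problem.

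**Organization.** Section 2 defines the model. Section 3 presents STAMP, and Sect. 4 proves its guarantees. Section 5 proves the matching lower bound, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Network model and modularity

A dynamic network is a sequence $G^{(0)},G^{(1)},\dots$ of simple graphs on a node set $V$. Absent nodes are treated as isolated. The snapshot $G^{(t)}$ has $m_t$ edges. The network has *drift* at most $\eta<1$ if $|m_t-m_0|\le\eta m_0$ for all $t$.

Let $k_v$ be the degree of $v$. For $C\subseteq V$, let $e(C)$ be the number of edges inside $C$ and $\operatorname{vol}(C)=\sum_{v\in C}k_v$. In a graph with $m$ edges, the modularity of a partition $\mathcal C$ is
$$Q(\mathcal C)=\sum_{C\in\mathcal C}\left(\frac{e(C)}{m}-\frac{\operatorname{vol}(C)^2}{4m^2}\right).$$
Its maximum in $G^{(t)}$ is $Q^{(t)}_{\rm opt}$.

A graph is *scale-free* with parameters $(\alpha,\gamma)$ if it has $\lfloor e^\alpha/d^\gamma\rfloor$ nodes of each degree $d\ge1$, with one extra leaf if parity requires it (Aiello et al. 2000). A dynamic network is scale-free if all its snapshots are, with a common $\gamma$. Throughout, $\gamma>2$ is fixed. As $\alpha\to\infty$, we have $m\sim\zeta(\gamma-1)e^\alpha/2$, and Theorem 1 of Dinh et al. (2013) gives
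$$Q_{\rm opt}\ge \zeta(\gamma)/\zeta(\gamma-1)-o(1).\tag{1}$$

### 2.2 Repair radius

A node is *touched* at time $t\ge1$ if it is an end of an edge inserted or deleted at that time. All nodes are touched at time $0$.

An adaptive algorithm outputs a partition $\mathcal C^{(t)}$ after seeing $G^{(0)},\dots,G^{(t)}$. It has *radius* $r$ if $\mathcal C^{(t)}$ and $\mathcal C^{(t-1)}$ always induce the same partition on the nodes whose distance in $G^{(t)}$ from the touched nodes exceeds $r$. Its *loss* on a dynamic network is
$$\sup_t\ \mathbb E\big[Q^{(t)}_{\rm opt}-Q(\mathcal C^{(t)})\big].$$
It has *approximation factor* $\rho$ if $\mathbb E\,Q(\mathcal C^{(t)})\ge\rho\,Q^{(t)}_{\rm opt}$ for all $t$.

We write $[N]=\{1,\dots,N\}$, $\operatorname{tow}(0)=1$ and $\operatorname{tow}(i+1)=2^{\operatorname{tow}(i)}$. Then $\log^*x$ is the least $i$ with $\operatorname{tow}(i)\ge x$. Logarithms are binary, and intervals consist of integers.

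## 3 STAMP: an adaptive algorithm of constant radius

### 3.1 Old optimum principle

An old optimal partition remains good on any set that has not been touched since and has few outgoing edges. To state this, put
$$F_t(\mathcal P,W)=\sum_{C\in\mathcal P}\left(e(C\cap W)-\frac{\operatorname{vol}(C\cap W)^2}{4m_0}\right),$$
evaluated in $G^{(t)}$, and let $F_t(\mathcal P)=F_t(\mathcal P,V)$. Let $\mathcal P_t$ maximize $F_t$. If $V$ is split into sets $W_i$ with $X$ edges between different sets, then superadditivity of the square gives
$$F_t(\mathcal P)\le X+\sum_iF_t(\mathcal P,W_i).\tag{2}$$

**Lemma 1** *Let $\tau\le t$. Suppose that no node of $W$ is touched at times $\tau+1,\dots,t$, and that $\partial W$ edges leave $W$. Then $F_t(\mathcal P_\tau,W)\ge F_t(\mathcal P,W)-\partial W$ for every partition $\mathcal P$.*

*Proof* All three quantities are the same at times $\tau$ and $t$. Compare $\mathcal P_\tau$ with the partition that uses $\mathcal P$ on $W$ and, separately, $\mathcal P_\tau$ on $V\setminus W$. Optimality and (2) give
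$$F_\tau(\mathcal P,W)+F_\tau(\mathcal P_\tau,V\setminus W)\le F_\tau(\mathcal P_\tau)\le \partial W+F_\tau(\mathcal P_\tau,W)+F_\tau(\mathcal P_\tau,V\setminus W).\qquad\square$$

Each node will therefore select a time $\tau$, its *stamp*, and copy its community from $\mathcal P_\tau$. The difficulty is to make neighbors select the same stamp, although they may last be allowed to move at different times.

### 3.2 Stable selection

A *chain of length* $R$ is a sequence $I_0\subseteq\dots\subseteq I_R$ of nonempty finite intervals. Chains $I,I'$ are *adjacent* if $I_j\subseteq I'_{j+1}$ and $I'_j\subseteq I_{j+1}$ for all $j<R$. A *ranking* assigns a positive integer to each point. An interval is *peaked* if it has a unique point of maximum rank, called its peak. A chain is peaked if all its intervals are.

We repeatedly use the following observation.

(S) If each of the statements $E_j,E'_j$ implies both $E_{j+1}$ and $E'_{j+1}$, then $E_j$ and $E'_j$ have different truth values for at most one $j$.

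**Lemma 2** *Let $K,w$ be positive integers and $h=\log^*K$. There are an integer $R$ with $w\le R\le26\cdot2^hw$ and a randomized rule* SELECT *with the following properties.*

1. *Given a chain of length $R$ that is peaked for a ranking with values in $[K]$, it returns a point of $I_R$. It reads only the chain and the ranks on $I_R$.*
2. *On adjacent chains that are peaked for the same ranking, runs with the same random seed disagree with probability at most $5/w$.*

*Proof* Put $K_0=2$ and $K_{i+1}=2^{K_i}-1$. By induction $K_i>\operatorname{tow}(i)$, so $K_h\ge K$. Put $w_i=(i+1)^2w$, $R_{-1}=w$ and $R_i=2R_{i-1}+2w_i$.

Rule $-1$ handles chains of length $w$ inside $\{1,2\}$. It returns $\min I_b$ for a uniform $b\in[w]$. By (S), its disagreement probability is at most $1/w$.

Rule $i\ge0$ handles peaked chains of length $R_i$ with ranks in $[K_i]$. Let $\lambda_j$ be the maximum rank on $I_j$, let $c=R_{i-1}+w_i+1$, and form the chain
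$$J_j=[\lambda_{c-j},\lambda_{c+j}],\qquad 0\le j\le R_{i-1}.$$
It lies in $[K_i]$, and adjacent chains $I,I'$ give adjacent chains $J,J'$. For $i\ge1$, rank $x\in[K_i]$ by one plus the exponent of $2$ in $x$. These ranks lie in $[K_{i-1}]$ and make every interval peaked. So rule $i-1$ applies to $J$, and returns $s$ with
$$\lambda_{w_i+1}\le s\le\lambda_{R_i-w_i+1}.$$
Call a point *high* if its rank is at least $s$. Independently draw uniform $a\in[w_i]$ and $b\in[R_i-w_i+1,R_i]$. Then $I_b$ contains a high point. Return the last high point of $I_b$ that is not to the right of $I_a$. If there is none, return the first high point of $I_b$.

Suppose that adjacent chains $I,I'$ obtain the same $s$. By (S), the probability that exactly one of $I_a,I'_a$ contains a high point is at most $1/w_i$. There are two other cases.

- Both contain a high point. They lie in the peaked interval $I_{a+1}$, whose ranks are at most $s$. Hence both runs return the peak of $I_{a+1}$.
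- Neither does. Both contain $I_0$, so their union is an interval without high points. Let $p$ and $p'$ be the nearest high points on its left and right, where these exist. A run returns $p$ if its $b$-th interval contains $p$, and returns $p'$ otherwise. By (S), the runs disagree with probability at most $1/w_i$.

Rule $h$ therefore has disagreement probability at most $1/w+\sum_{i\ge0}2/w_i<5/w$. Its length is
$$R_h\le2^{h+1}w\Big(1+\sum_{i\ge0}(i+1)^22^{-i}\Big)=26\cdot2^hw.\qquad\square$$

### 3.3 Algorithm description

Set $K=17r^2$, $h=\log^*K$ and $w=\lfloor r/(78\cdot2^h)\rfloor$. We assume $w\ge1$, since otherwise Theorem 1 below is trivial. Lemma 2 gives $R\le r/3$. At the start, STAMP draws one seed for SELECT and an independent uniform index $j_0\in[R]$. It uses no other randomness.

**Clocks.** For $0\le j\le r$, let $\sigma_j(v)$ be the latest time at which $v$ was within distance $j$ of a node touched at that time. The current *weight* of a set $S$ of times is
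$$\mu_t(S)=\sum_v k_v\,\big|\{j\in[0,r]:\sigma_j(v)\in S\}\big|.$$

**Markers and ranks.** STAMP keeps a set $M_t$ of times, called *markers*, and gives each time $t$ a permanent rank $\pi(t)$. Initially $M_0=\{0\}$ and $\pi(0)=1$. For $x\le y$, let $\lfloor x\rfloor_y$ be the largest element of $M_y$ not exceeding $x$.

**Algorithm 1. STAMP at time $t$** (steps 2 and 3 are skipped at $t=0$)

1. Update the clocks, and compute and store $\mathcal P_t$.
2. Let $\pi(t)$ be the least positive integer that differs from $\max_{[x,t-1]}\pi$ for every $x\in M_{t-1}$.
3. Set $M_t=M_{t-1}\cup\{t\}$. While some three consecutive markers $x<y<z$ satisfy $\mu_t((x,z))\le m_0/r$, delete $y$.
4. For each node $v$, let $\tau(v)$ be the output of SELECT on the chain
$$I_j(v)=\Big[\lfloor\sigma_{2R-j}(v)\rfloor_{\sigma_{2R+j}(v)},\ \sigma_{2R+j}(v)\Big],\qquad0\le j\le R.$$
5. If $\sigma_{j_0}(v)\le\tau(v)$, call $v$ *fresh* and give it the label $(\tau(v),C)$, where $v\in C\in\mathcal P_{\tau(v)}$. Otherwise call $v$ *stale* and give it the label $(\tau(v),\bot)$.
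6. Output the partition into nodes with equal labels.

**Lemma 3** *If the drift is less than one, the following properties hold at all times.*

1. *We have $\sigma_j(v)\le\sigma_{j+1}(v)$, and $\sigma_j(u)\le\sigma_{j+1}(v)$ for every edge $uv$.*
2. *The open interval between any two consecutive markers has weight at most $m_0/r$, and all ranks lie in $[K]$.*
3. *Each $I(v)$ is a peaked chain, and the chains of neighbors are adjacent.*
4. *STAMP has radius $r$.*

*Proof* (1) The first inequality is immediate. If $uv$ was present at time $\sigma_j(u)$, then $v$ was within distance $j+1$ of a touched node at that time. Otherwise $uv$ was inserted later, which touched $v$.

(2) A clock can only be reset to the current time, and a change of degree resets all clocks of that node. Hence the weight of a set of past times never increases. The new interval $(t-1,t)$ is empty, and a deletion creates only an interval of weight at most $m_0/r$. This proves the first assertion.

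Let $x_0<\dots<x_p$ be the markers after step 3. The disjoint intervals $(x_0,x_2),(x_2,x_4),\dots$ each have weight more than $m_0/r$. The total weight is $2m_t(r+1)\le4m_0(r+1)$. Therefore $|M_t|\le8r(r+1)$, and the next rank is at most $8r(r+1)+1\le K$.

(3) Step 2 ensures, by induction on $t$, that $[x,t]$ is peaked for every $x\in M_t$. Every $I_j(v)$ has this form for some time. Deleted markers never return, so $\lfloor x\rfloor_y$ is nondecreasing in $x$ and nonincreasing in $y$. Nesting and adjacency now follow from (1).

(4) The label of $v$ depends only on its clocks, the initial random choices, and the history up to time $\sigma_{3R}(v)$. These data do not change when $v$ is at distance more than $r$ from the touched nodes. $\square$

## 4 Adaptive approximation factor

### 4.1 Arbitrary networks

**Theorem 1** *There is an absolute constant $C_0$ such that, for every $r\ge1$, STAMP has loss at most $C_0\,2^{\log^*r}/r+\eta$ on every dynamic network with drift at most $\eta<1$.*

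*Proof* Fix $t$. Put two nodes in the same *class* if they have the same stamp and are both fresh or both stale. Let $X$ be the number of edges between classes.

Neighbors have different stamps with probability at most $5/w$, by Lemmas 2 and 3. The stamps do not depend on $j_0$. Given a common stamp $\tau$, apply (S) to the statements $\sigma_j(u)>\tau$ and $\sigma_j(v)>\tau$. It shows that exactly one of the two neighbors is fresh with probability at most $1/R\le 1/w$. Thus $\mathbb EX\le6m_t/w$.

We next bound the volume of a stale class $W$ with stamp $\tau$. For $v\in W$,
$$\lfloor\sigma_R(v)\rfloor_t\le\lfloor\sigma_R(v)\rfloor_{\sigma_{3R}(v)}\le\tau<\sigma_{j_0}(v)\le\sigma_R(v).$$
So $M_t$ has no element in $(\tau,\sigma_R(v)]$. Hence $\sigma_{j_0}(v)$ lies strictly between $\lfloor\tau\rfloor_t$ and the next marker of $M_t$. This interval is the same for all $v\in W$, and Lemma 3 gives $\operatorname{vol}(W)\le m_0/r$.

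Let $\mathcal P^*$ maximize $Q$ in $G^{(t)}$. A stale class $W$ is output as one community, so it contributes
$$e(W)-\frac{\operatorname{vol}(W)^2}{4m_0}\ge F_t(\mathcal P^*,W)-\frac{\operatorname{vol}(W)}{4r}$$
to $F_t(\mathcal C^{(t)})$. A fresh class $W$ has not been touched since its stamp. By Lemma 1, it contributes at least $F_t(\mathcal P^*,W)-\partial W$. Summing over the classes and using (2), we obtain
$$F_t(\mathcal C^{(t)})\ge F_t(\mathcal P^*)-3X-\frac{m_t}{2r}.$$

For every partition $\mathcal P$,
$$Q(\mathcal P)-\frac{F_t(\mathcal P)}{m_t}=\Big(\frac{m_t}{m_0}-1\Big)\sum_{C\in\mathcal P}\frac{\operatorname{vol}(C)^2}{4m_t^2},$$
and the last sum lies between $0$ and $1$. The loss is therefore at most $18/w+1/(2r)+\eta$. Since $h\le\log^*r+O(1)$, the theorem follows. $\square$

### 4.2 Networks with power-law degree sequences

A ball of constant radius is large if it contains a hub. In scale-free networks the repairs can avoid hubs altogether.

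**Corollary 1** *For every $\gamma>2$ and $\epsilon>0$, there is an algorithm with loss at most $\epsilon+\eta$ on all scale-free dynamic networks with exponent $\gamma$ and drift at most $\eta\le1/2$. Its radius, and the worst-case number of nodes it relabels per changed edge, are bounded in terms of $\gamma$ and $\epsilon$.*

*Proof* Let $\xi=\min(\epsilon,1)/16$. Since $\sum_d d^{1-\gamma}$ converges, there is $d_0$ such that at most a fraction $\xi$ of the edges of any snapshot meet nodes of degree above $d_0$. Run STAMP on the network with those edges removed. That network has drift at most $\eta+2\xi$.

The two terms of $Q$ are probabilities of events about one random edge and about random ends of two independent random edges. So the removal changes the modularity of any partition by at most $3\xi$. Choose $r$ with $C_02^{\log^*r}/r\le\epsilon/2$. The loss is then at most $\epsilon/2+\eta+8\xi\le\epsilon+\eta$.

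Every edge that changes in the reduced network has an end that is touched in the original one. There are at most $2d_0+1$ such edges per original change. Hence the radius is at most $r+1$, and at most $2(2d_0+1)(d_0+1)^r$ nodes are relabeled per changed edge. $\square$

**Remarks.** A network that grows substantially can be handled by restarting whenever $m_t$ has changed by a factor $1\pm\epsilon$. Theorem 2 shows that some such nonlocal step is unavoidable. Also, the random choices of STAMP have a number of outcomes bounded in terms of $r$. Running all of them gives a deterministic list of partitions, each maintained with radius $r$. At every time, one of them meets the bound of Theorem 1.

## 5 A matching lower bound

**Theorem 2** *For every $\gamma>2$ there is $c_\gamma>0$ with the following property. Let $r\ge1$, let $0\le\eta\le1/2$, and let $\alpha$ be sufficiently large in terms of $\gamma,r,\eta$. Every algorithm of radius $r$ has loss at least*
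$$c_\gamma\big(2^{\log^*r}/r+\eta\big)$$
*on some scale-free dynamic network with drift at most $\eta$ and initial parameters $(\alpha,\gamma)$. For $\eta=0$, every change can be taken to be a single degree-preserving switch of two edges.*

We first show that stable selection from short sequences is impossible. We then force such a selection by parity constraints that are revealed gradually. Finally, we encode the constraints in a scale-free network.

### 5.1 Interlacing sequences

Nondecreasing sequences $x,y$ of length $L$ *interlace* if $x_j\le y_{j+1}$ and $y_j\le x_{j+1}$ for all $j<L$. Put $N_0=2$ and $N_{i+1}=(8N_i)^{N_i}$. We define a random interlacing pair of distinct sequences of length $2^i$ in $[N_i]$.

At level $0$ the pair is $(1),(2)$. For the next level, identify $[N_{i+1}]$ with the strings of length $N_i$ over $8N_i$ letters, in lexicographic order. For such a string $z$, let $z_d^-$ and $z_d^+$ be the first and last strings that share their first $d$ letters with $z$. For a sequence $x$ of length $L=2^i$, put
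$$x^z=(z^-_{x_1},\dots,z^-_{x_L},z^+_{x_L},\dots,z^+_{x_1}).$$
The pair at level $i+1$ is $(x^z,y^z)$, where $(x,y)$ is the pair at level $i$ and $z$ is independent and uniform. The new sequences are distinct because $x^z$ determines $x$. They interlace because $z_d^-$ is nondecreasing in $d$, $z_d^+$ is nonincreasing in $d$, and $z_d^-\le z\le z_d^+$.

**Lemma 4** *Assign to each sequence $x$ at level $h$ a nonnegative vector $p_x$ on $[N_h]$ with sum at most one. With $L=2^h$, the random pair satisfies*
$$\mathbb E\sum_{t\in[x_1,x_L]\cap[y_1,y_L]}\min\{p_x(t),p_y(t)\}\le\frac14 .$$

*Proof* Let $b_i$ be the supremum of the left side at level $i$. Then $b_0=0$. Take an assignment $p$ at level $i+1$, and let $\operatorname{lcp}(z,t)$ be the length of the longest common prefix of $z$ and $t$. For each $z$, define an assignment at level $i$ by
$$p^z_x(d)=\sum_{t:\ \operatorname{lcp}(z,t)=d}p_{x^z}(t),\qquad d\in[N_i].$$

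Write $L=2^i$. Every $t$ in the sum for $(x^z,y^z)$ has $\operatorname{lcp}(z,t)\ge\max(x_1,y_1)$. The terms with $\operatorname{lcp}(z,t)\le\min(x_L,y_L)$ add up to at most the sum for $(x,y)$ under $p^z$. Their expectation is at most $b_i$.

The sequence $x^z$ depends only on the first $x_L$ letters of $z$. So the expected $p_{x^z}$-mass of $\{t:\operatorname{lcp}(z,t)>x_L\}$ is at most $1/(8N_i)$, and likewise for $y$. Thus $b_{i+1}\le b_i+1/(4N_i)$. Finally, $\sum_i1/N_i\le1$. $\square$

Fix $h$, and write $N=N_h$ and $L=2^h$. Let $H$ be the multigraph with one edge $xy$ for each of the equally likely choices of strings in this construction. Its nodes are the sequences that occur. It has $|E(H)|=N_1\cdots N_h\le N^2$ edges. Interlacing implies
$$\operatorname{dist}_H(x,y)<L\ \Longrightarrow\ y_1\le x_L.\tag{3}$$

### 5.2 Parity constraints revealed over time

Let $q=|V(H)|$, $D\ge64\cdot16^q$ and $\Omega=\{0,1\}^N\times[D]$. For $\omega\in\Omega$, let $\omega^t$ be obtained by flipping the $t$-th bit. Choose $\phi:\Omega\to\{\pm1\}$ uniformly at random, and put $s_t(\omega)=\phi(\omega)\phi(\omega^t)$.

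The system $\Phi$ has a variable $f_x(\omega)\in\{\pm1\}$ for each $x\in V(H)$ and $\omega\in\Omega$. For each edge $xy$ of $H$ and each $\omega$, it has three constraints, counted with multiplicity:
$$f_x(\omega)f_y(\omega)=1,\qquad f_x(\omega)f_x(\omega^{x_1})=s_{x_1}(\omega),\qquad f_y(\omega)f_y(\omega^{y_1})=s_{y_1}(\omega).$$
The first is an *equality constraint*. The others are *twist constraints* of $x$ and of $y$. Taking every $f_x=\phi$ satisfies $\Phi$.

**Lemma 5** *If each $f_x$ is determined by $s_1,\dots,s_{x_L}$, then the expected fraction of violated constraints is at least $1/3000$.*

*Proof* Use the inner product of the uniform measure on $\Omega$. For $0\le t\le N$, the functions $f_x$ with $x_L\le t$ divide $\Omega$ into at most $2^q$ cells on which they are all constant. Let $\Pi_t$ be the orthogonal projection that averages over these cells. It is determined by $s_1,\dots,s_t$. Put $\Pi_{-1}=0$ and
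$$p_x(t)=\|(\Pi_t-\Pi_{t-1})f_x\|^2 .$$
The partitions become finer with $t$. So these numbers sum to one, and they vanish for $t>x_L$.

Define $(S_tf)(\omega)=s_t(\omega)f(\omega^t)$. This operator is a self-adjoint involution. Let
$$\beta_t=\sum_{B,B'}|\langle1_B,S_t1_{B'}\rangle|,$$
where $B,B'$ range over the cells of $\Pi_{t-1}$. Each inner product is a sum of $D$ terms, one for each $d\in[D]$, of absolute value at most $1/D$. Negating $\phi$ on the points of $\{0,1\}^N\times\{d\}$ whose $t$-th bit is $1$ preserves $s_1,\dots,s_{t-1}$. It negates the $d$-th term and no other. The terms are therefore orthogonal random variables, and $\mathbb E\beta_t\le4^q/\sqrt D\le1/8$.

Let $\nu_x$ be the fraction of twist constraints of $x$ that are violated. Put $t=x_1$, $g=\Pi_{t-1}f_x$ and $f^\pm=(f_x\pm S_tf_x)/2$. Since $|g|\le1$ and $g$ is constant on cells, $|\langle g,S_tg\rangle|\le\beta_t$. Also $|f^-|$ is the indicator of violation. Using $\sqrt u\le u+1/4$, we obtain
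$$\|g\|^2=\langle f^+,g\rangle+\langle f^-,g\rangle\le\Big\|\frac{g+S_tg}2\Big\|+\nu_x\le\frac{\|g\|^2+\beta_t}{2}+\frac14+\nu_x .$$
Consequently,
$$\sum_{t<x_1}p_x(t)=\|g\|^2\le\frac12+\beta_{x_1}+2\nu_x.\tag{4}$$

For an edge $xy$, let $\delta_{xy}$ be the fraction of points at which $f_x\ne f_y$. The Cauchy–Schwarz inequality gives
$$\frac12\sum_t|p_x(t)-p_y(t)|\le\|f_x-f_y\|=2\sqrt{\delta_{xy}}.$$
Name the ends so that $x_1\ge y_1$. By (4), the sum in Lemma 4 is at least $\frac12-\beta_{x_1}-2\nu_x-2\sqrt{\delta_{xy}}$. Lemma 4 applies for every $\phi$. Averaging over the edge and over $\phi$ yields
$$2\,\mathbb E(\nu_x+\nu_y)+2\sqrt{\mathbb E\delta_{xy}}\ge\frac18 .$$
Hence $\mathbb E(\nu_x+\nu_y+\delta_{xy})\ge1/1000$. $\square$

### 5.3 From constraints to communities

Let $Y$ be a union of components of a graph with $m$ edges. For a partition $\mathcal P$ of $Y$, define
$$\operatorname{cost}(\mathcal P)=\#\{\text{edges cut by }\mathcal P\}+\frac1{4m}\sum_{C\in\mathcal P}\operatorname{vol}(C)^2 .$$
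Splitting communities along the boundary of $Y$ cannot decrease $Q$. So, for any partition $\mathcal C$ of the graph and any partition $\mathcal P^\circ$ of $Y$,
$$Q_{\rm opt}-Q(\mathcal C)\ge\big(\operatorname{cost}(\mathcal C|_Y)-\operatorname{cost}(\mathcal P^\circ)\big)/m.\tag{5}$$

For every sufficiently large order, there is a $16$-regular graph in which each set $S$ of at most half the nodes has at least $4|S|$ outgoing edges (Bollobás 1988). An *anchor* is an induced copy of such a graph, each of whose nodes has at most one further edge. Its *home* is the community containing the largest number of its nodes. Ties are broken in favor of the lowest-numbered node of the anchor.

**Lemma 6** *If $\operatorname{vol}(Y)\le m/10$, then moving each of a family of disjoint anchors in $Y$ entirely into its home does not increase the cost.*

*Proof* Suppose that $n'$ nodes move. Each part of an anchor outside its home has at most half of its nodes. Hence at least $2n'$ edges inside anchors cease to be cut. At most $n'$ edges become cut. The volume term grows by at most $2\cdot17n'\cdot(m/10)/(4m)<n'$. $\square$

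**Teams.** The variable $f_x(\omega)$ occurs in $3\deg_H(x)$ constraints. Let $g$ be a positive integer such that every $g\deg_H(x)$ divides $D$. For each $x$ and each bit string in $\{0,1\}^N$, split the corresponding $D$ variables into $g\deg_H(x)$ *teams* of equal size. There are $T=2^{N+1}|E(H)|g$ teams, and each accounts for $Z=3D/g$ occurrences. Thus $|\Phi|=TZ/2$. The two variables of any constraint belong to different teams.

**The graph $Y$.** A *link* is a path of length $\ell\ge2$ with its own interior nodes. Links that end in an anchor end at distinct nodes of it.

- Each team has two anchors, all anchors being of the same order. We denote those of the team of a variable $u$ by $A_u^{+1}$ and $A_u^{-1}$.
- Each variable $u$ is a node. If it has $o(u)$ occurrences, it has $2o(u)$ links to each of its two anchors.
- Each constraint $uv=s$ has a *clause node* for each $c\in\{\pm1\}$. This node has one link to each of $u$, $v$, $A_u^{c}$ and $A_v^{-sc}$. It represents the clause "$u=c$ or $v=-sc$".

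A satisfied constraint has no false clause, and a violated one has exactly one. Each anchor receives $3Z$ links, so all anchors have the same volume $a$. To change the sign of a constraint, it suffices to switch the last edges of its two links to $A_v^{+1}$ and $A_v^{-1}$.

A partition of $Y$ *decodes* to the assignment in which $u=+1$ exactly when $u$ lies in the home of $A_u^{+1}$.

**Lemma 7** *Suppose that the constraints are satisfiable, that $a^2\ge12Zm$ and $20\ell Z\le a$, and that $4Ta\le m/10$. Then $\operatorname{vol}(Y)\le4Ta$, and there is a partition $\mathcal P^\circ$ such that every partition $\mathcal P$ of $Y$ satisfies*
$$\operatorname{cost}(\mathcal P)-\operatorname{cost}(\mathcal P^\circ)\ge\operatorname{viol}(\mathcal P)-30\,\ell aTZ/m.$$
*Here $\operatorname{viol}(\mathcal P)$ is the number of constraints violated by the decoded assignment.*

*Proof* Take a satisfying assignment, and form one community for each anchor. Put each variable with the anchor of its value, and each clause node with the anchor of one of its true literals. Put the interior of each link with an end that is not in an anchor. This partition $\mathcal P^\circ$ cuts $\sum_u2o(u)+2\cdot2|\Phi|=8|\Phi|$ edges.

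The variable and clause nodes of one community have total degree at most $6Z+4Z$. Together with their link interiors, they have volume at most $b=20\ell Z\le a$. Hence $\operatorname{vol}(Y)\le4Ta$, and
$$\operatorname{cost}(\mathcal P^\circ)\le8|\Phi|+\frac{2T(a+b)^2}{4m}\le8|\Phi|+\frac{2Ta^2}{4m}+\frac{30\,\ell aTZ}m .$$

Now take any $\mathcal P$. By Lemma 6, we may move all anchors home, which preserves the decoded assignment. Suppose that $\chi$ anchors share their community with another anchor. Since $j^2\ge2j$ for $j\ge2$, the volume term is at least
$$(2T+\chi)\frac{a^2}{4m}\ge\frac{2Ta^2}{4m}+3Z\chi .$$

Call a link *broken* if its ends lie in different communities. The number of cut edges is at least the number of broken links. Move each of the $\chi$ anchors to a new community of its own. This breaks at most $3Z\chi$ further links. It remains to show that at least $8|\Phi|+\operatorname{viol}(\mathcal P)$ links are now broken.

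All anchors now lie in distinct communities, and no variable lies with the anchor opposite to its decoded value. If $u$ lies with neither of its anchors, move it to the anchor of its decoded value. This repairs $2o(u)$ links and breaks at most $2o(u)$. After these moves, exactly $4|\Phi|$ links from variables to anchors are broken. The two variables of a clause belong to different teams. So each clause node has at least two broken links, and at least three if its clause is false. This gives the required count. $\square$

### 5.4 Proof of Theorem 2

It suffices to force each of the two terms separately.

**The radius term.** An algorithm of radius $r$ also has every larger radius, so we may assume that $r$ is large in terms of $\gamma$. Put $h=\log^*r-7$ and $\ell=\lceil r/L\rceil$. Induction gives $8N_i^2\le\operatorname{tow}(i+4)$, because $3+2N_i\log(8N_i)\le8N_i^2$. Hence
$$L\le2^{N+1}|E(H)|\le\operatorname{tow}(h+5)\le\log r,\qquad \ell\ge r/\log r .$$

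Let $\kappa>0$ be a small constant depending only on $\gamma$, and let $\epsilon_0=10^{-6}$. Choose $g$ so that $\kappa\ell/2\le T\le\kappa\ell$. Let $m$ be the number of edges for the parameters $(\alpha,\gamma)$. As $\alpha\to\infty$, choose $D$ and the order of the anchors so that
$$a\sim\frac{\epsilon_0m}{\ell},\qquad Z\sim\frac{\epsilon_0^2m}{20\,\ell^2}.$$
For large $\alpha$, the anchors have room for their links, and the numerical hypotheses of Lemmas 5 and 7 hold. Moreover, $\operatorname{vol}(Y)\le\kappa m$.

We complete $Y$ to a scale-free graph. Apart from the variables, its nodes have degree $2$, $4$, $16$ or $17$. The power law supplies enough nodes of these degrees when $\kappa$ is small. There are at most $TZ\le m/\ell$ variables, with degrees $18\deg_H(x)\le18\log r$. The power law supplies at least $\lfloor e^\alpha/(18\log r)^\gamma\rfloor\ge m/\ell$ nodes of each such degree, since $r$ is large.

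The unused degrees have an even sum and a maximum $\Delta\le e^{\alpha/\gamma}$. They include at least $\lfloor e^\alpha\rfloor\ge\Delta^2+\Delta$ ones. They therefore satisfy the inequalities of Erdős and Gallai (1960), and we realize them by a fixed graph disjoint from $Y$.

In the first snapshot, all constraints have sign $+1$. The changes come in stages $t=1,\dots,N$. In stage $t$, we give the twist constraints of every $x$ with $x_1=t$ their signs $s_t$, one switch at a time. The last snapshot encodes $\Phi$.

Let the *region* of $x$ consist of its variables and anchors, the links between them, and the clause nodes and links of its twist constraints. Stage $t$ touches only regions of sequences $y$ with $y_1=t$. A path can pass from one region to another only through a clause node of an equality constraint. This takes $2\ell$ steps and follows an edge of $H$. Since $r<2\ell L$, it follows from (3) that no stage after $x_L$ touches a node within distance $r$ of the region of $x$.

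Fix the random choices of the algorithm. The partition induced on the region of $x$ does not change after stage $x_L$. So the finally decoded function $f_x$ is determined by $s_1,\dots,s_{x_L}$. By Lemmas 5 and 7 and by (5), the expected loss in the last snapshot is at least
$$\frac{TZ}{m}\left(\frac1{6000}-30\epsilon_0-o(1)\right)=\Omega\Big(\frac\kappa\ell\Big)=\Omega\Big(\kappa\,\frac{2^{\log^*r}}r\Big).$$
Averaging over the random choices of the algorithm, we find that some fixed $\phi$ forces this loss.

**The drift term.** Let $\eta>0$. Let $Y$ consist of two anchors of volume $a\sim\kappa m_0$, joined by a matching of $X\sim\kappa^2m_0/2$ edges. For small $\kappa$, we can complete $Y$ to a scale-free graph as above. In a single change, replace the rest of the graph so that the result is scale-free with $m_1\sim(1\pm\eta/2)m_0$. The sign is chosen by a fair coin.

No touched node is connected to $Y$, so the partition of $Y$ cannot change. By Lemma 6, its cost is at least that of keeping the anchors together if they have the same home, and at least that of keeping them apart otherwise. In the new snapshot, the cost of keeping them apart minus that of keeping them together is
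$$X-\frac{a^2}{2m_1}=\frac{\kappa^2m_0}2\Big(1-\frac{m_0}{m_1}+o(1)\Big).$$
This has absolute value $\Omega(\kappa^2\eta m_0)$, and its sign is that of the coin. The algorithm has made the wrong choice with probability $1/2$. By (5), one of the two networks forces loss $\Omega(\kappa^2\eta)$. $\square$

Theorems 1 and 2, together with (1) and $Q_{\rm opt}\le1$, give the answer to our question.

**Corollary 2** *Fix $\gamma>2$, and consider sufficiently large scale-free dynamic networks with drift at most $\eta\le1/2$. The least worst-case loss of an algorithm of radius $r\ge1$ is $\Theta_\gamma(2^{\log^*r}/r+\eta)$. For $\eta=0$, the least radius that permits the approximation factor $1-\epsilon$ is $\Theta_\gamma(\epsilon^{-1}2^{\log^*(1/\epsilon)})$ as $\epsilon\to0$.*

## 6 Conclusion

We have determined, up to a constant factor, the modularity lost through local repair in large scale-free networks with $\gamma>2$ and bounded drift. The length of the history plays no role. The loss is governed by the repair radius and by the change in the number of edges.

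Our upper bound uses randomness and an exact static solver. It remains open whether a single deterministically maintained partition can be near-optimal at a constant radius, and how much of the guarantee can be retained with fast updates.
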